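\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{remark}[teo]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\H}{\mathcal H}
\newcommand{\Rec}{\mathcal R}
\newcommand{\id}{\textnormal{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\numberwithin{equation}{section}

\title[Resolvent evaluations in line searches]{Optimal Number of Resolvent Evaluations in Deterministic Line Searches for Four Operator Splitting}
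\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H05, 65K15, 68Q25, 90C25, 90C60.}

\begin{document}

\begin{abstract}
The four operator splitting of Brice\~no-Arias and Rold\'an keeps the cocoercive and the Lipschitzian operators out of its line search, but recomputes a resolvent at every trial. If the continuous operator has an unknown Lipschitz constant $\Lambda$, one iteration can cost of the order of $\log\Lambda$ resolvents. We determine how far this worst-case count can be lowered by deterministic procedures which access the set-valued operator only through resolvents and for which forward evaluations are free. In infinite dimension, no bounded count guarantees a step making an acute angle with the direction to the solutions. Guaranteeing the decrease in distance behind the usual residual bound requires $\log\log\log\Lambda-O(1)$ resolvents, with logarithms in base $2$. A new line search achieves this decrease with $(1+o(1))\log\log\log\Lambda$ resolvents, and the resulting method converges weakly when the continuous operator is uniformly continuous on bounded sets. For a stronger decrease condition the optimal count is $(1+o(1))\log\log\Lambda$. In finite dimension $d\ge2$, two resolvents are necessary and sufficient, with constants depending on $d$. All the lower bounds hold already for convex minimization.

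\bigskip
\noindent\textbf{Keywords.} {\it Convex Optimization, Line Search, Lower Bounds, Monotone Operator Theory, Splitting Algorithms.}
\end{abstract}

\maketitle

\section{Introduction}

In this paper we study the cost of one iteration of a splitting method for finding, in a closed convex subset $X$ of a Hilbert space, a zero of $A+B_1+B_2+B_3$. Here $A$ is maximally monotone, $B_1$ is cocoercive, $B_2$ is monotone and Lipschitzian, and $B_3$ is monotone and continuous. As no modulus of continuity of $B_3$ is given, the step-size is found by a line search.

Successive methods have taken operators out of this search. Each trial of Tseng's algorithm \cite{Tseng} activates $B_1$, $B_2$, $B_3$, and the resolvent of $A$. The forward-backward-half-forward method \cite{BD} removes $B_1$ from the trials. The algorithm of Brice\~no-Arias and Rold\'an \cite{BR} also removes $B_2$, which leaves $B_3$ and the resolvent. A resolvent is likewise recomputed at each trial in \cite{ABGR,MT,MR}. If $B_3$ happens to be $\Lambda$-Lipschitzian, an iteration of \cite{BR} can cost of the order of $\log\Lambda$ resolvents. We ask whether the resolvent can be removed as well and, if not, how many evaluations are needed.

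Positive answers are known with extra structure. When $A$ is a normal cone, the methods in \cite{IS,SS} search along a segment and use a fixed number of projections per iteration. For affine variational inequalities, access to the adjoint makes the search unnecessary \cite{ST}. The finite-dimensional method in \cite{BCDM} searches along a segment by evaluating elements of $Ax$ at points $x$ of its choice. Other methods avoid repeated resolvents by carrying dual variables \cite{JE} or past iterates \cite{Mal,OTL}. The quantity that they decrease is not the distance from the current point to the solutions, whereas \cite{BD,BR,Tseng} rely on that decrease to project onto an arbitrary $X$ containing a solution. Finally, backtracking can be replaced by bisection on a logarithmic scale, which needs a doubly logarithmic number of trials \cite{CHJJS,OT}. An asymptotic triple logarithm also appears in \cite{OT}. It comes from superlinear root finding for a smooth test function with a simple root, and the worst-case bound there remains doubly logarithmic. We know of no earlier lower bound for the resolvents in a line search whose forward evaluations are free.

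We consider all deterministic procedures which, given $z$, produce a point $Tz$ from finitely many evaluations of $B_1$, $B_2$, $B_3$, and of resolvents of $A$, at arbitrary points and with arbitrary step-sizes. The constant $\Lambda$ is not given, and only resolvents are counted. Let $\delta_z(\gamma)$ be the length of the forward-backward step from $z$ with step-size $\gamma$, and let $z^*$ be any zero of the sum. In infinite dimension, we obtain the following optimal worst-case counts, where logarithms are in base $2$ and $c>0$ is a constant.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}\hline
Guarantee when $z$ is not a zero & Number of resolvents\\ \hline\hline
$\scal{Tz-z}{z^*-z}>0$ & unbounded, of arbitrarily slow growth\\ \hline
$\|Tz-z^*\|^2\le\|z-z^*\|^2-c\,\delta_z(1)^2/\Lambda^2$ & $(1+o(1))\log\log\log\Lambda$\\ \hline
$\|Tz-z^*\|^2\le\|z-z^*\|^2-c\,\delta_z(1/\Lambda)^2$ & $(1+o(1))\log\log\Lambda$\\ \hline
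\end{tabular}
\end{center}
The step of \cite{BR} has all three properties. The first is necessary for $z_{n+1}=P_XTz_n$ to converge to a solution for every admissible $X$ and every starting point. Thus the resolvent cannot be removed from the line search of a method of this form. The second property gives the usual bound $\min_{m<n}\delta_{z_m}(1)=O(\Lambda/\sqrt n)$, and it needs exponentially fewer resolvents than bisection uses. The method attaining this count averages the information from two step-sizes, one of which may have been rejected. It activates $B_1$ once and $B_2$ twice per iteration, and it converges weakly when $B_3$ is uniformly continuous on bounded sets. In finite dimension $d\ge2$, exactly two resolvents are needed, with $c$ depending on $d$, and any bounded count forces $d-O(1)$ evaluations of $B_3$. These results concern the worst case of a single iteration. They do not address randomized procedures or costs averaged over many iterations.

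Section~\ref{sec:2} fixes the notation. Section~\ref{sec:3} describes the model and proves the lower bounds. Section~\ref{sec:4} gives the line searches attaining them, and Section~\ref{sec:5} treats finite-dimensional spaces.

\section{Preliminaries}\label{sec:2}

In what follows $\H$ is a real Hilbert space with scalar product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$, $\N=\{0,1,\dots\}$, and $\log$ is the logarithm in base $2$. For a maximally monotone operator $A\colon\H\to2^\H$ we write $\dom A$ for its domain, $\zer A$ for its set of zeros, and $J_A=(\id+A)^{-1}$ for its resolvent. Thus, for $\gamma>0$, we have $y=J_{\gamma A}w$ if and only if $y+\gamma a=w$ for some $a\in Ay$. If $g\colon\H\to\R$ is convex and continuous, $\partial g$ is maximally monotone and $\prox_{\gamma g}=J_{\gamma\partial g}$. An operator $C\colon\H\to\H$ is $\beta$-cocoercive if $\scal{x-y}{Cx-Cy}\ge\beta\|Cx-Cy\|^2$ for all $x$ and $y$. The projection onto a nonempty closed convex set $X$ is $P_X$. We refer to \cite{BC} for background.

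We shall use the elementary interpolation conditions for convex functions and their symmetry under conjugation (see, e.g., \cite{THG}). Given a finite nonempty family $\Rec=(y_i,a_i,g_i)_{i\in I}$ in $\H\times\H\times\R$, set $g_i^*=\scal{y_i}{a_i}-g_i$. We call $\Rec$ a \emph{record} if
\begin{equation}\label{e:record}
(\forall (i,j)\in I^2)\quad g_j+g_i^*\ge\scal{y_j}{a_i}.
\end{equation}
In this case $\Rec^*=(a_i,y_i,g_i^*)_{i\in I}$ is also a record, and the function
\[
\ell_\Rec\colon x\mapsto\max_{i\in I}\big(\scal{x}{a_i}-g_i^*\big)
\]
satisfies $\ell_\Rec(y_i)=g_i$ for every $i$. A convex function $g$ \emph{interpolates} $\Rec$ if $g(y_i)=g_i$ and $a_i\in\partial g(y_i)$ for every $i$. Equivalently, $g\ge\ell_\Rec$ with equality at each $y_i$. Conversely, any finite family of triples $(y,a,g(y))$ with $a\in\partial g(y)$ is a record.

\section{Main Results}\label{sec:3}

We work with \cite[Problem~3.1]{BR} in the case when $B_3$ has full domain. Lower bounds for this case apply a fortiori to the general one.

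\begin{pro}\label{prob}
Let $X\subset\H$ be nonempty, closed, and convex, and let $\beta>0$ and $L>0$. Suppose that $A\colon\H\to2^\H$ is maximally monotone, $B_1\colon\H\to\H$ is $\beta$-cocoercive, $B_2\colon\H\to\H$ is monotone and $L$-Lipschitzian, and $B_3\colon\H\to\H$ is monotone and continuous. Set $B=B_1+B_2+B_3$. Find a point of $X\cap\zer(A+B)$, this set being assumed nonempty.
\end{pro}

For $z\in\H$ and $\gamma>0$ we set
\begin{equation}\label{e:xz}
x_z(\gamma)=J_{\gamma A}(z-\gamma Bz)\quad\text{and}\quad\delta_z(\gamma)=\|z-x_z(\gamma)\|.
\end{equation}
Then $\delta_z(\gamma)=0$ if and only if $z\in\zer(A+B)$. The next fact is well known, and its second half is \cite[Lemma~3.2(1)]{BR}.

\begin{lem}\label{l:delta}
The function $\delta_z$ is nondecreasing and $\gamma\mapsto\delta_z(\gamma)/\gamma$ is nonincreasing. In particular, $\delta_z(\gamma)\ge\min\{1,\gamma/\gamma'\}\,\delta_z(\gamma')$ for all $\gamma,\gamma'>0$.
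\end{lem}

\begin{proof}
We have $(z-x_z(\gamma))/\gamma-Bz\in Ax_z(\gamma)$. Hence the monotonicity of $A$ and the Cauchy--Schwarz inequality give $(\delta_z(\gamma)-\delta_z(\gamma'))(\delta_z(\gamma)/\gamma-\delta_z(\gamma')/\gamma')\le0$. If $\gamma<\gamma'$, a positive first factor would make the second positive, and a negative second factor would make the first negative. Both are therefore excluded.
\end{proof}

From now on $\H$, $\beta$, and $L$ are fixed. For $\Lambda\ge1$, a \emph{$\Lambda$-instance} is a quadruple $(A,B_1,B_2,B_3)$ as in Problem~\ref{prob} such that $\zer(A+B)\neq\varnothing$ and $B_3$ is $\Lambda$-Lipschitzian.

\begin{defi}\label{d:proc}
A \emph{procedure} receives $z\in\H$, makes a sequence of queries, and returns a point $Tz\in\H$. A \emph{forward query} asks for $B_ix$, for some $i\in\{1,2,3\}$ and $x\in\H$. A \emph{resolvent query} asks for $J_{\gamma A}w$, for some $\gamma>0$ and $w\in\H$. Each query, the decision to stop, and the output are arbitrary deterministic functions of $z$ and of the previous answers. The procedure must stop on every $\Lambda$-instance, for every $\Lambda\ge1$. We denote by $N(\Lambda)$ the supremum of its number of resolvent queries over all $z$ and all $\Lambda$-instances.
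\end{defi}

The function $N$ is nondecreasing. We consider three properties of a procedure. Each is required for every $\Lambda\ge1$, every $\Lambda$-instance, every $z\in\H\setminus\zer(A+B)$, and every $z^*\in\zer(A+B)$, with constants $c\in\left]0,1\right]$ and $p\ge1$ independent of these data:
\begin{align}
&\scal{Tz-z}{z^*-z}>0,\tag{D0}\label{D0}\\
&\|Tz-z^*\|^2\le\|z-z^*\|^2-c\,\Lambda^{-2p}\,\delta_z(1)^2,\tag{D1}\label{D1}\\
&\|Tz-z^*\|^2\le\|z-z^*\|^2-c\,\delta_z(1/\Lambda)^2.\tag{D2}\label{D2}
\end{align}
By Lemma~\ref{l:delta}, \eqref{D2} implies \eqref{D1} with $p=1$. Expanding the square shows that \eqref{D1} implies \eqref{D0}.

\begin{remark}\label{r:model}
\begin{enumerate}
\item\label{r:model1} Suppose that \eqref{D0} fails at $(z,z^*)$, and let $X$ be the segment $[z,z^*]$. Then $P_XTz=z$, so the iteration $z_{n+1}=P_XTz_n$ started at $z$ stays forever at a point which is not a solution.
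\item Under \eqref{D1}, this iteration satisfies $\min_{m<n}\delta_{z_m}(1)\le\Lambda^p\|z_0-z^*\|/\sqrt{cn}$ for every $n\ge1$ and every solution $z^*$.
\item Let $\varepsilon,\rho,\sigma,\theta$ be the parameters of \cite[Theorem~3.4]{BR}, and let $T$ be one iteration of that algorithm with $X=\H$. The proof given there shows that the squared distance to $z^*$ drops by at least $(1-\varepsilon-(L\rho\sigma+\theta)^2)\delta_z(\gamma)^2$, where $\gamma$ is the selected step-size. On a $\Lambda$-instance, $\gamma\ge\sigma\min\{\rho,\theta/\Lambda\}$. Hence \eqref{D2} holds. Moreover, $N(\Lambda)$ is of order $\log\Lambda$, as the case $B_3=\Lambda\,\id$ shows.
\end{enumerate}
\end{remark}

The lower bounds use a resisting oracle in the sense of Nemirovsky and Yudin \cite{NY}. Its answers leave room for a minimizer in a direction that the procedure has not explored, and the following notion measures this room. Let $s$ and $b$ be orthogonal vectors. We say that a record has \emph{margin $h$ at $(s,b)$} if there exist real numbers $\alpha$ and $\alpha^*$ such that $\alpha+\alpha^*=h$ and
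\begin{equation}\label{e:margin}
(\forall i\in I)\quad g_i-\scal{y_i}{b}\ge\alpha\quad\text{and}\quad g_i^*-\scal{s}{a_i}\ge\alpha^*.
\end{equation}
Note that $\Rec$ has margin $h$ at $(s,b)$ if and only if $\Rec^*$ has margin $h$ at $(b,s)$. The key fact is that any resolvent query can be answered with a small loss of margin by moving only one of $s$ and $b$, and that we may choose which.

\begin{lem}\label{l:query}
Let $\Rec$ be a record with margin $h\in\left]0,1\right]$ at $(s,b)$, let $\kappa\in\left]0,1\right[$, let $\gamma>0$, and let $w\in\H$. Let $V$ be a subspace containing $s$, $b$, $w$, and all the vectors $y_i$ and $a_i$, and let $e\in V^\perp$ be a unit vector. Let $(s',b')$ be either of the pairs
\[
\textnormal{(I)}\quad\big(s,\;b-e/\sqrt{\kappa\gamma}\big),\qquad\qquad\textnormal{(II)}\quad\big(s-\sqrt{\gamma/\kappa}\;e,\;b\big).
\]
Then there exist $y$ and $a$ in $V+\R e$ and $\zeta\in\R$ such that $y+\gamma a=w$ and such that appending $(y,a,\zeta)$ to $\Rec$ gives a record with margin $h-\kappa$ at $(s',b')$.
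\end{lem}

\begin{proof}
In both cases $s'$ and $b'$ are orthogonal.

(I): Set $\mu=1/\sqrt{\kappa\gamma}$, take $\alpha$ and $\alpha^*$ as in \eqref{e:margin}, and define
\[
\ell=\max\{\ell_\Rec,\ \scal{\cdot}{b}-\alpha^*\},\qquad m=\scal{\cdot}{b-\mu e}+\alpha,\qquad G=\max\{\ell,\ (1-\kappa)\ell+\kappa m\}.
\]
The function $G$ is a maximum of finitely many affine functions with slopes in $V+\R e$, and $G\ge\ell_\Rec$. For every $i\in I$,
\[
\scal{y_i}{b}-\alpha^*\le\scal{y_i}{b}+\alpha=m(y_i)\le g_i.
\]
Hence $G(y_i)=g_i$, and $G$ interpolates $\Rec$. Set $y=\prox_{\gamma G}w$, $a=(w-y)/\gamma\in\partial G(y)$, and $\zeta=G(y)$. Then $a$ and $y$ lie in $V+\R e$ and the enlarged family is a record.

We verify \eqref{e:margin} at $(s,b-\mu e)$ with the constants $\alpha$ and $\alpha^*-\kappa$. For the old triples it follows from $\scal{y_i}{e}=0$. Next, \eqref{e:margin} and $\scal{s}{b}=0$ give $\ell(s)=-\alpha^*$ and $m(s)=\alpha$, so that $G(s)=-\alpha^*+\kappa h$. Since $a\in\partial G(y)$,
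\[
\big(\scal{y}{a}-\zeta\big)-\scal{s}{a}\ge-G(s)\ge\alpha^*-\kappa.
\]
The remaining inequality is $\zeta\ge m(y)$, and it suffices to prove that $\ell(y)\ge m(y)$. Suppose that $\ell(y)<m(y)$. Then $G=(1-\kappa)\ell+\kappa m$ near $y$. As $\ell$ is constant in the direction $e$, we obtain $\scal{a}{e}=-\kappa\mu$, and therefore $\scal{y}{e}=\gamma\kappa\mu=1/\mu$. Since $h\le1$,
\[
m(y)=\scal{y}{b}+\alpha-1\le\scal{y}{b}-\alpha^*\le\ell(y),
\]
which is a contradiction.

(II): Apply (I) to the record $\Rec^*$, the pair $(b,s)$, the step-size $1/\gamma$, and the point $w/\gamma$. This yields a triple $(a,y,\zeta^*)$ with $a+y/\gamma=w/\gamma$, and an enlarged record with margin $h-\kappa$ at $(b,s-\sqrt{\gamma/\kappa}\,e)$. Its conjugate record has the required properties.
\end{proof}

We now describe the resisting oracle. Fix a convex $C^\infty$ function $\phi\colon\R\to\R$ such that
\begin{equation}\label{e:phi}
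\phi(t)=0\ \text{ if } t\le1,\qquad\phi(t)=t-2\ \text{ if } t\ge3,\qquad0\le\phi'\le1,\qquad0\le\phi''\le1.
\end{equation}
It is obtained by integrating twice a smooth probability density which is bounded by $1$, supported in $[1,3]$, and symmetric about $2$.

\medskip
\noindent\textbf{The simulation.} Fix a procedure and a budget $k\in\N$, and set
\begin{equation}\label{e:kappa}
\kappa=\frac1{7(k+1)}.
\end{equation}
We run the procedure at $z=0$ and answer its queries to $B_1$ and $B_2$ by $0$. We maintain a record $\Rec$, a pair $(s,b)$, and a set of indices $F$. Initially we choose a unit vector $e_0$ and set
\[
\Rec=\{(\sqrt\kappa\,e_0,-\sqrt\kappa\,e_0,0)\},\qquad(s,b)=(0,-e_0/\sqrt\kappa),\qquad F=\{0\},\qquad\gamma_0=1.
\]
This record has margin $1-\kappa$ at $(s,b)$, with $\alpha=1$ and $\alpha^*=-\kappa$. A query to $B_3$ at $x$ is answered by $\nabla f_F(x)$, where
\begin{equation}\label{e:fF}
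f_F=\kappa\sum_{j\in F}\phi\Big(\frac{\mu_j}{\kappa}\scal{\cdot}{e_j}\Big)\quad\text{and}\quad\mu_j=\frac1{\sqrt{\kappa\gamma_j}}.
\end{equation}
Let $(\gamma_j,w_j)$ be the $j$th resolvent query, where $1\le j\le k$. Let $V$ be the span of $e_0,\dots,e_{j-1}$, of $w_1,\dots,w_j$, and of the points at which $B_3$ has been queried. By induction, $V$ contains $s$, $b$, and the vectors of $\Rec$. We choose a unit vector $e_j\in V^\perp$ and a type, (I) or (II), according to a rule specified later. We then update $\Rec$ and $(s,b)$ by Lemma~\ref{l:query} and answer with the new point $y$. If the type is (I), we add $j$ to $F$. Thus, at every stage, $\Rec$ has a margin $h\in[6/7,1]$ at $(s,b)$, and
\begin{equation}\label{e:sb}
b=-\sum_{j\in F}\mu_je_j,\qquad s=-\sum_{j\text{ of type (II)}}\sqrt{\gamma_j/\kappa}\;e_j.
\end{equation}

The term added to $f_F$ at step $j$ vanishes near $\{e_j\}^\perp$, so it does not alter earlier answers. Since the vectors $e_j$ are orthonormal, $\nabla f_F$ is Lipschitzian with constant
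\begin{equation}\label{e:LF}
\Lambda_F=\max_{j\in F}\frac1{\kappa^2\gamma_j}\ge1.
\end{equation}
For large $C$, the function $\tilde g=\max\{\ell_\Rec,\|\cdot\|-C\}$ interpolates $\Rec$, and $f_F+\tilde g$ is coercive and hence has a minimizer. Consequently, at every stage, all the answers given so far are those of the $\Lambda_F$-instance $(\partial\tilde g,0,0,\nabla f_F)$. It follows that only finitely many forward queries are made before the next resolvent query or the output. In particular, $e_j$ exists if $\dim\H=\infty$. It also follows that, if $N(\Lambda_F)\le k$ at every stage, there is no $(k+1)$st resolvent query and the simulation ends with an output.

Once the output is known, we place the solution in one more new direction.

\begin{lem}\label{l:complete}
Suppose that $\dim\H=\infty$ and that the simulation ends with an output. Let $F$, $s$, and $b$ have their final values, and let $\lambda\ge\Lambda_F$. Then there exist a convex Lipschitzian function $g$ and a convex $C^\infty$ function $f$ such that $(\partial g,0,0,\nabla f)$ is a $15\lambda$-instance with a unique zero $z^*$, and the following hold for this instance:
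\begin{enumerate}
\item\label{l:c1} $\|z^*\|^2\ge5\kappa/\lambda$ and $\scal{T0}{z^*}=\scal{T0}{s}$.
\item\label{l:c2} $\|T0-z^*\|^2\ge\|z^*\|^2-\|s\|^2$.
\item\label{l:c3} $\delta_0(1)^2=\kappa$ and $\|x_0(1/\lambda)-z^*\|^2\le\|s\|^2+\|b\|^2/\lambda^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $e$ be a unit vector orthogonal to the output, to all the vectors $e_j$ and $w_j$, and to all the points at which $B_3$ was queried. Set $\eta=\sqrt{5\kappa|F|/\lambda}$, $z^*=s+\eta e$, and
\[
f=\kappa\sum_{j\in F}\phi\bigg(\frac{\mu_j}{\kappa}\scal{\cdot}{e_j}+\phi\Big(\frac5\eta\scal{\cdot}{e}\Big)\bigg).
\]
Since $\phi$ is convex and nondecreasing, $f$ is convex. It is of class $C^\infty$ and coincides with $f_F$ near $\{e\}^\perp$. By \eqref{e:phi}, for all $x$ and $v$ in $\H$,
\begin{align*}
\scal{v}{\nabla^2f(x)v}&\le\kappa\sum_{j\in F}\bigg(\Big(\frac{\mu_j}{\kappa}|\scal{v}{e_j}|+\frac5\eta|\scal{v}{e}|\Big)^2+\frac{25}{\eta^2}\scal{v}{e}^2\bigg)\\
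&\le2\Lambda_F\sum_{j\in F}\scal{v}{e_j}^2+15\lambda\scal{v}{e}^2\le15\lambda\|v\|^2.
\end{align*}
Thus $\nabla f$ is $15\lambda$-Lipschitzian. For $j\in F$ we have $\scal{z^*}{e_j}=0$. Since $\phi(5)=3$ and $\phi'(3)=\phi'(5)=1$, \eqref{e:sb} gives
\[
a^*:=-\nabla f(z^*)=b-\frac{5\kappa|F|}{\eta}\,e=b-\lambda\eta e.
\]

Take $\alpha$ and $\alpha^*$ as in \eqref{e:margin} for the final record, and set $\ell_*=\scal{\cdot-z^*}{a^*}-\alpha^*$. We have $\lambda\eta^2=5\kappa|F|\le5/7$ and $\alpha+\alpha^*\ge6/7$. Hence, for every $i$,
\[
\ell_*(y_i)=\scal{y_i}{b}+\lambda\eta^2-\alpha^*\le g_i-(\alpha+\alpha^*)+\lambda\eta^2\le g_i-\tfrac17.
\]
Therefore, for $\nu>0$ small enough, the function
\[
g=\max\{\ell_\Rec,\ \ell_*+\nu\|\cdot-z^*\|\}
\]
interpolates $\Rec$. Moreover, $\ell_\Rec(z^*)=\ell_\Rec(s)\le-\alpha^*=\ell_*(z^*)$, and so
\[
(\forall x\in\H)\quad g(x)\ge g(z^*)+\scal{x-z^*}{a^*}+\nu\|x-z^*\|.
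\]
It follows that $a^*\in\partial g(z^*)$ and that $z^*$ is the unique minimizer of $f+g$.

All the answers of the simulation are correct for $(\partial g,0,0,\nabla f)$, so $T0$ is the output of the simulation. As $e$ is orthogonal to $T0$ and $s$, we have $\scal{T0}{z^*}=\scal{T0}{s}$, $\|z^*\|^2=\|s\|^2+\eta^2$, and $\|T0-z^*\|\ge\eta$. This proves (\ref{l:c1}) and (\ref{l:c2}). Finally, $\nabla f(0)=0$, so that $x_0(\gamma)=\prox_{\gamma g}0$. The initial triple of the record gives $\prox_g0=\sqrt\kappa\,e_0$. In addition,
\[
z^*=\prox_{g/\lambda}(z^*+a^*/\lambda)=\prox_{g/\lambda}(s+b/\lambda),
\]
and (\ref{l:c3}) follows from the nonexpansiveness of $\prox_{g/\lambda}$ and $\scal{s}{b}=0$.
\end{proof}

We can now prove the lower bounds.

\begin{teo}\label{t:lower}
Suppose that $\H$ is infinite-dimensional, and consider a procedure in the sense of Definition~\ref{d:proc}. Then the following hold:
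\begin{enumerate}
\item\label{t:l0} If it satisfies \eqref{D0}, then $N(\Lambda)\to\infty$ as $\Lambda\to\infty$.
\item\label{t:l1} If it satisfies \eqref{D1}, then $N(\Lambda)\ge\log\log\log\Lambda-C$ for every $\Lambda\ge4$, where $C$ depends only on $c$ and $p$.
\item\label{t:l2} If it satisfies \eqref{D2}, then $N(\Lambda)\ge(1-o(1))\log\log\Lambda$ as $\Lambda\to\infty$.
\end{enumerate}
\end{teo}

\begin{proof}
(\ref{t:l0}): Suppose that $N$ is bounded by $k$, and run the simulation with all queries of type (I). It ends with an output, and $s=0$. Lemma~\ref{l:complete}(\ref{l:c1}) gives an instance whose unique zero satisfies $z^*\neq0$ and $\scal{T0}{z^*}=0$. This contradicts \eqref{D0}.

For the other two assertions we choose the types by bisection. Fix $\Lambda$ such that $k=N(\Lambda)$ is finite, and suppose that
\begin{equation}\label{e:grid}
1\le\lambda_0<\lambda_1<\dots<\lambda_{2^k}\le\kappa^2\Lambda.
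\end{equation}
We keep two integers $i_-<i_+$, initially $0$ and $2^k$. At the $j$th resolvent query, let $i'=(i_-+i_+)/2$. If $1/\gamma_j\le\lambda_{i'}$, we choose type (I) and replace $i_-$ by $i'$. Otherwise we choose type (II) and replace $i_+$ by $i'$. At every stage $\Lambda_F\le\lambda_{i_-}/\kappa^2\le\Lambda$, so the simulation ends with an output after at most $k$ resolvent queries. Let $i$ be the final value of $i_-$. Then $i+1\le i_+$, we have $1/\gamma_j\le\lambda_i$ for $j\in F$, and $\gamma_j\le1/\lambda_{i+1}$ for $j$ of type (II). Since $k+1\le1/\kappa$, \eqref{e:sb} and \eqref{e:LF} yield
\begin{equation}\label{e:gap}
\Lambda_F\le\frac{\lambda_i}{\kappa^2},\qquad\|b\|^2\le\frac{\lambda_i}{\kappa^2},\qquad\|s\|^2\le\frac1{\kappa^2\lambda_{i+1}}.
\end{equation}

(\ref{t:l1}): Set $R=15/(c\kappa^3)$, $q=4p+1$, and $\lambda_n=R^{q^n}$ for $0\le n\le2^k$. Suppose that \eqref{e:grid} holds, and apply Lemma~\ref{l:complete} with $\lambda=\lambda_i/\kappa^2$. Since $\lambda_i\ge R$, we have $15\lambda\le\lambda_i^2$. Hence \eqref{D1}, Lemma~\ref{l:complete}(\ref{l:c2})\&(\ref{l:c3}), and \eqref{e:gap} give
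\[
\frac{c\kappa}{\lambda_i^{4p}}\le\frac{c\,\delta_0(1)^2}{(15\lambda)^{2p}}\le\|z^*\|^2-\|T0-z^*\|^2\le\|s\|^2\le\frac1{\kappa^2\lambda_i^{4p+1}}.
\]
Thus $\lambda_i\le1/(c\kappa^3)<R$, which is false. Therefore the last inequality in \eqref{e:grid} fails, and $\Lambda<\lambda_{2^k}/\kappa^2\le\lambda_{2^k}^2$. In view of \eqref{e:kappa},
\[
\log\log\Lambda\le1+2^k\log q+\log\log R\le C'2^k,
\]
where $C'$ depends only on $c$ and $p$. Taking logarithms proves the claim.

(\ref{t:l2}): Let $\varepsilon\in\left]0,1/2\right]$, and set $R=1/(\varepsilon^2\kappa^3)$ and $\lambda_n=R^{2n}$ for $0\le n\le 2^k$. Suppose that \eqref{e:grid} holds, and apply Lemma~\ref{l:complete} with $\lambda=R\lambda_i$. By \eqref{e:gap}, both $\|s\|^2$ and $\|b\|^2/\lambda^2$ are at most
\[
\frac1{\kappa^2R\lambda}=\frac{\varepsilon^2\kappa}{\lambda}\le\frac{\varepsilon^2}5\|z^*\|^2.
\]
Consequently,
\begin{equation}\label{e:onestep}
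\|T0-z^*\|^2\ge(1-\varepsilon^2)\|z^*\|^2\quad\text{and}\quad\|x_0(1/\lambda)-z^*\|\le\varepsilon\|z^*\|.
\end{equation}
By Lemma~\ref{l:delta}, $\delta_0(1/(15\lambda))\ge\delta_0(1/\lambda)/15\ge\|z^*\|/30$. Hence \eqref{D2} forces $c/900\le\varepsilon^2$, which is false for $\varepsilon=\sqrt c/31$. For this $\varepsilon$ we conclude that $\Lambda<\lambda_{2^k}/\kappa^2\le R^{2^{k+1}+1}$. Thus $\log\Lambda\le C'2^k\log(k+2)$, where $C'$ depends only on $c$, and the claim follows.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The proof uses only the minimization of $f+g$, where $g$ is convex and Lipschitzian and $f$ is convex and of class $C^\infty$ with a Lipschitzian gradient. Theorem~\ref{t:lower} therefore holds for procedures designed for this class alone. It also holds if a forward query reveals $f$ and all its derivatives at the queried point, because $f$ is never modified near an earlier query.
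\item By Remark~\ref{r:model}(\ref{r:model1}), if $N$ is bounded and $\dim\H=\infty$, the iteration $z_{n+1}=P_XTz_n$ can stay forever at a point which is not a solution. This occurs in an instance to which \cite[Theorem~3.4]{BR} applies.
\item The derivation of \eqref{e:onestep} uses none of \eqref{D0}--\eqref{D2}. Within one call, a procedure may run any deterministic algorithm, with any memory or dual variables. Thus, for every such procedure with a fixed budget of resolvents, there is an instance on which it makes almost no progress, although one forward-backward step with the right step-size almost reaches the solution.
\end{enumerate}
\end{remark}

\section{Line Searches Attaining the Lower Bounds}\label{sec:4}

In this section $\H$ has any dimension, and we make no attempt to optimize numerical constants. In the context of Problem~\ref{prob}, set
\begin{equation}\label{e:rho}
\rho=\min\Big\{1,\frac{\beta}{1+4\beta L}\Big\},\quad\text{so that}\quad\Big(L+\frac1{4\beta}\Big)\rho\le\frac14.
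\end{equation}
We say that $\gamma\in\left]0,\rho\right]$ is \emph{accepted} at $z$ if it passes the test of \cite{BR} with tolerance $1/4$, that is,
\begin{equation}\label{e:test}
\gamma\|B_3z-B_3x_z(\gamma)\|\le\delta_z(\gamma)/4.
\end{equation}

The first lemma builds a separating half-space from two step-sizes. Averaging points of a monotone graph is the idea behind the transportation formula of \cite{BSS}. The projection onto a half-space follows \cite{SS,ST}, and the cocoercive term is handled as in \cite{BD,Gis}.

\begin{lem}\label{l:cut}
In the context of Problem~\ref{prob}, let $z\in\H\setminus\zer(A+B)$, $\gamma\in\left]0,\rho\right]$, and $t\in[0,1/2]$. Set
\begin{gather*}
u_0=z-x_z(\gamma),\qquad u_1=z-x_z(\rho),\qquad u=(1-t)u_0+tu_1,\qquad y=z-u,\\
r_0=\|u_0\|/\gamma,\qquad r=\|u_1\|/\rho,\qquad E=(1-t)\gamma r_0^2+t\rho r^2,
\end{gather*}
and $\Delta=(B_2+B_3)z-(B_2+B_3)y$. Suppose that one of the following holds:
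\begin{enumerate}
\item\label{l:cut1} $t=0$ and $\gamma$ is accepted at $z$.
\item\label{l:cut2} $\|B_3z-B_3y\|\le r/4$.
\end{enumerate}
Then the point
\begin{equation}\label{e:T}
z^+=z-\frac{\pi}{\|v\|^2}\,v,\quad\text{where}\quad v=\frac{1-t}{\gamma}u_0+\frac t\rho u_1-\Delta\quad\text{and}\quad\pi=E-\scal{u}{\Delta}-\frac{\|u\|^2}{4\beta},
\end{equation}
is well defined, and $\|z^+-z^*\|^2\le\|z-z^*\|^2-\big(E/(3r_0)\big)^2$ for every $z^*\in\zer(A+B)$.
\end{lem}

\begin{proof}
Let $z^*\in\zer(A+B)$. The monotonicity of $A$ gives
\[
\scal{z-u_0-z^*}{u_0/\gamma-Bz+Bz^*}\ge0\quad\text{and}\quad\scal{z-u_1-z^*}{u_1/\rho-Bz+Bz^*}\ge0.
\]
Adding these inequalities with the weights $1-t$ and $t$, we obtain
\[
\scal{z-z^*}{v+\Delta}-E\ge\scal{y-z^*}{Bz-Bz^*}.
\]
By cocoercivity,
\[
\scal{y-z^*}{B_1z-B_1z^*}\ge\beta\|B_1z-B_1z^*\|^2-\|u\|\,\|B_1z-B_1z^*\|\ge-\frac{\|u\|^2}{4\beta}.
\]
By the monotonicity of $B_2+B_3$ at $y$ and $z^*$,
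\[
\scal{y-z^*}{(B_2+B_3)z-(B_2+B_3)z^*}\ge\scal{y-z^*}{\Delta}=\scal{z-z^*}{\Delta}-\scal{u}{\Delta}.
\]
Altogether, $\scal{z-z^*}{v}\ge\pi$.

Lemma~\ref{l:delta} gives $0<r\le r_0$ and $\|u_0\|\le\|u_1\|$. Hence, by convexity,
\[
\|u\|^2\le\rho E,\qquad r\|u\|\le E,\qquad\|u\|\le\rho r_0.
\]
If $t=0$, we also have $r_0\|u\|=E$. In both cases (\ref{l:cut1}) and (\ref{l:cut2}), therefore, $\|B_3z-B_3y\|\le r_0/4$ and $\|u\|\,\|B_3z-B_3y\|\le E/4$. Using \eqref{e:rho}, we deduce
\[
\pi\ge E-\frac E4-\Big(L+\frac1{4\beta}\Big)\rho E\ge\frac E2>0\quad\text{and}\quad\|v\|\le r_0+L\rho r_0+\frac{r_0}4\le\frac32r_0.
\]
Since $\scal{z-z^*}{v}\ge\pi>0$, we have $v\neq0$ and $\|z^+-z^*\|^2\le\|z-z^*\|^2-\pi^2/\|v\|^2$. The result follows.
\end{proof}

The second lemma is a simple form of unbounded search \cite{BY}. It does not require the tested property to be monotone, which matters because \eqref{e:test} need not be monotone in $\gamma$. For $n\in\N$, set
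\[
S(n)=\log(n+1)+3\sqrt{\log(n+1)}+3.
\]

\begin{lem}\label{l:search}
Let $(\mathcal P_j)_{j\in\N}$ be statements which are true for all $j\ge n$, where $n\in\N$ is unknown. With at most $S(n)$ tests one can find $j\in\N$ such that $\mathcal P_j$ is true and either $j=0$ or $\mathcal P_{j-1}$ is false.
\end{lem}

\begin{proof}
Test the indices $2^{i^2}-1$ for $i=0,1,\dots$ until a true statement is found. This happens for some $i\le\sqrt{\log(n+1)}+1$. Declare $\mathcal P_{-1}$ false, and bisect the interval $[-1,2^{i^2}-1]$, keeping a false left end and a true right end. After $i^2$ further tests the ends are consecutive. The total is $i+1+i^2\le S(n)$.
\end{proof}

The new line search first chooses a weight $\tau$ using only $B_3$. When Lemma~\ref{l:cut} applies with $t=\tau$, the progress is governed by the geometric mean of $\tau\rho$ and $\gamma$. It is then enough to locate $\gamma$ on a grid obtained by repeated squaring from $\tau\rho$. Only about $\log\log\Lambda$ points of this grid are relevant, and we search them by bisection.

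\begin{algo}\label{algo}
In the context of Problem~\ref{prob}, given $z\in\H$, compute $Tz$ as follows.
\begin{enumerate}
\item\label{a:1} Compute $Bz$, $u_1=z-x_z(\rho)$, and $r=\|u_1\|/\rho$. If $r=0$, return $z$.
\item\label{a:2} Let $\tau$ be the largest number in $\{1/2,1/4,\dots\}$ such that $\|B_3z-B_3(z-\tau u_1)\|\le r/8$.
\item\label{a:3} For $j\in\N$, set $\gamma_j=\tau\rho\,2^{1-2^j}$. Use Lemma~\ref{l:search} to find $j$ such that $\gamma_j$ is accepted at $z$ and either $j=0$ or $\gamma_{j-1}$ is not. Set $\gamma=\gamma_j$ and $u_0=z-x_z(\gamma)$.
\item\label{a:4} If $\|B_3z-B_3(z-(1-\tau)u_0-\tau u_1)\|\le r/4$, set $t=\tau$. Otherwise set $t=0$.
\item\label{a:5} Return the point $z^+$ defined in \eqref{e:T}.
\end{enumerate}
\end{algo}

The operator $B_1$ is evaluated only at $z$, and $B_2$ only at $z$ and $y$. By Lemma~\ref{l:delta}, all evaluations of $B_3$ take place in the bounded convex set
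\[
K_z=\big\{x\in\conv(\{z\}\cup\dom A)\ \big|\ \|x-z\|\le\delta_z(\rho)\big\}.
\]

\begin{prop}\label{p:algo}
In the context of Problem~\ref{prob}, let $z\in\H\setminus\zer(A+B)$, set $r=\delta_z(\rho)/\rho$, and suppose that $\Lambda\ge1$ satisfies
\begin{equation}\label{e:almost}
(\forall(x,x')\in K_z^2)\quad\|B_3x-B_3x'\|\le\Lambda\|x-x'\|+r/16.
\end{equation}
Then Algorithm~\ref{algo} stops after at most $1+S(\lceil\log\log(8\Lambda)\rceil)$ evaluations of the resolvent, and
\begin{equation}\label{e:progress}
(\forall z^*\in\zer(A+B))\quad\|Tz-z^*\|^2\le\|z-z^*\|^2-\Big(\frac{\delta_z(\rho)}{96\Lambda}\Big)^2.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{e:almost}, for $x$ and $x'$ in $K_z$,
\begin{equation}\label{e:far}
\|B_3x-B_3x'\|>r/8\quad\Rightarrow\quad\|x-x'\|>r/(16\Lambda).
\end{equation}
Hence step~\ref{a:2} terminates, and either $\tau=1/2$ or $2\tau\rho r>r/(16\Lambda)$. Since $\rho\le1\le\Lambda$, in both cases $\tau\rho\ge\rho/(32\Lambda)$.

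Every $\gamma'\le\min\{\rho,1/(8\Lambda)\}$ is accepted. Indeed, $\gamma'r\le\delta_z(\gamma')$ by Lemma~\ref{l:delta}, so that
\[
\gamma'\|B_3z-B_3x_z(\gamma')\|\le\gamma'\Lambda\delta_z(\gamma')+\gamma'r/16\le\delta_z(\gamma')/4.
\]
As $\gamma_j\le\min\{\rho,2^{-2^j}\}$, the step-size $\gamma_j$ is accepted for all $j\ge\lceil\log\log(8\Lambda)\rceil$. The number of resolvents now follows from Lemma~\ref{l:search}.

Let $j$ be the index found in step~\ref{a:3}. If $j=0$, then $\tau\rho\gamma=(\tau\rho)^2$. If $j\ge1$, then $\gamma_{j-1}>1/(8\Lambda)$ and $\tau\rho\gamma=\gamma_{j-1}^2/2>1/(128\Lambda^2)$. In both cases
\begin{equation}\label{e:geo}
\sqrt{\tau\rho\gamma}\ge\frac{\rho}{32\Lambda}.
\end{equation}
If $t=\tau$, Lemma~\ref{l:cut}(\ref{l:cut2}) applies, and \eqref{e:geo} gives
\[
\frac E{r_0}\ge\frac{\gamma r_0}2+\frac{\tau\rho r^2}{r_0}\ge\sqrt{2\tau\rho\gamma}\;r\ge\frac{\rho r}{32\Lambda}.
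\]
If $t=0$, Lemma~\ref{l:cut}(\ref{l:cut1}) applies. In this case, by steps~\ref{a:2} and~\ref{a:4}, the values of $B_3$ at $z-\tau u_1$ and at $z-(1-\tau)u_0-\tau u_1$ differ by more than $r/8$ in norm. Hence \eqref{e:far} gives
\[
\frac E{r_0}=\|u_0\|>\frac r{16\Lambda}\ge\frac{\rho r}{32\Lambda}.
\]
Since $\rho r=\delta_z(\rho)$, \eqref{e:progress} follows from Lemma~\ref{l:cut}.
\end{proof}

\begin{teo}\label{t:upper}
The following hold:
\begin{enumerate}
\item\label{t:u1} Algorithm~\ref{algo} is a procedure satisfying \eqref{D1} with $p=1$ and $c=(\rho/96)^2$, and $N(\Lambda)\le(1+o(1))\log\log\log\Lambda$.
\item\label{t:u2} There is a procedure satisfying \eqref{D2} with $c=(\rho/24)^2$ and $N(\Lambda)\le(1+o(1))\log\log\Lambda$.
\item\label{t:u0} For every nondecreasing unbounded function $\psi\colon\left[1,+\infty\right[\to\left[1,+\infty\right[$, there is a procedure satisfying \eqref{D0} with $N\le\psi$.
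\item\label{t:u3} In the context of Problem~\ref{prob}, suppose that $B_3$ is uniformly continuous on the bounded subsets of $D=\conv(X\cup\dom A)$. Let $z_0\in X$, let $T$ be given by Algorithm~\ref{algo}, and set $z_{n+1}=P_XTz_n$ for $n\in\N$. Then $(z_n)_{n\in\N}$ is well defined and converges weakly to a solution to Problem~\ref{prob}.
\end{enumerate}
Each of these procedures activates $B_1$ once and $B_2$ at most twice.
\end{teo}

\begin{proof}
(\ref{t:u1}): On a $\Lambda$-instance \eqref{e:almost} holds, and $\delta_z(\rho)\ge\rho\,\delta_z(1)$ by Lemma~\ref{l:delta}. The claim follows from Proposition~\ref{p:algo}.

In the next two parts, the procedure returns $z$ if its first resolvent shows that $z\in\zer(A+B)$. Otherwise it finds an accepted $\gamma$ and returns \eqref{e:T} with $t=0$, which does not involve $u_1$. By Lemma~\ref{l:cut}, the squared distance to every zero drops by at least $\delta_z(\gamma)^2/9$.

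(\ref{t:u2}): This is geometric bisection, as in \cite{OT}. Apply Lemma~\ref{l:search} to the step-sizes $\rho2^{-j}$. On a $\Lambda$-instance, all those not exceeding $1/(4\Lambda)$ are accepted. Hence at most $S(\lceil\log(4\Lambda)\rceil)$ resolvents are used, and the resulting step-size satisfies $\gamma\ge\rho/(8\Lambda)$. By Lemma~\ref{l:delta}, $\delta_z(\gamma)\ge(\rho/8)\,\delta_z(1/\Lambda)$.

(\ref{t:u0}): For $j\ge1$, choose $\Lambda_j\ge j$ such that $\psi(\Lambda_j)\ge j+1$. Try the step-sizes $\rho/(4\Lambda_j)$ for $j=1,2,\dots$ until one is accepted. If the $j$th trial is rejected on a $\Lambda$-instance, then $\Lambda>\Lambda_j$, and so $\psi(\Lambda)\ge j+1$. Thus $N\le\psi$.

(\ref{t:u3}): Let $K\subset D$ be bounded and convex, and let $\varepsilon>0$. By uniform continuity, there exists $\xi>0$ such that $B_3$ varies by at most $\varepsilon$ between points of $K$ at distance at most $\xi$. Dividing segments into pieces of length at most $\xi$, we obtain
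\begin{equation}\label{e:uc}
(\forall(x,x')\in K^2)\quad\|B_3x-B_3x'\|\le(\varepsilon/\xi)\|x-x'\|+\varepsilon.
\end{equation}
Hence Proposition~\ref{p:algo} applies at every $z\in X\setminus\zer(A+B)$, and the sequence is well defined. For every solution $z^*$, the nonexpansiveness of $P_X$ and \eqref{e:progress} show that $(\|z_n-z^*\|)_{n\in\N}$ is nonincreasing. In particular, $(z_n)_{n\in\N}$ is bounded. By \eqref{e:uc}, so is $(Bz_n)_{n\in\N}$, and hence so is the sequence $x_n=x_{z_n}(\rho)$. All the sets $K_{z_n}$ therefore lie in one bounded convex subset of $D$.

Fix $\varepsilon>0$. By \eqref{e:uc}, a single $\Lambda$ satisfies \eqref{e:almost} at every $z_n$ with $\delta_{z_n}(\rho)\ge\varepsilon$. By \eqref{e:progress}, there are only finitely many such $n$. Thus $z_n-x_n\to0$ and, by uniform continuity,
\[
(A+B)x_n\ni\frac{z_n-x_n}{\rho}-Bz_n+Bx_n\to0.
\]
Since $B$ is monotone and continuous on $\H$, the operator $A+B$ is maximally monotone, and its graph is sequentially weak-strong closed \cite[Corollaries~20.28 and~25.5, Proposition~20.38]{BC}. Every weak sequential cluster point of $(z_n)_{n\in\N}$ is therefore in $X\cap\zer(A+B)$, and Opial's lemma \cite[Lemma~2.47]{BC} concludes the proof.
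\end{proof}

\section{The Finite-Dimensional Case}\label{sec:5}

The simulation of Section~\ref{sec:3} needs a new direction at each resolvent query. In finite dimension a procedure can instead probe $B_3$ along a whole basis, and monotonicity then bounds $B_3$ on a ball. This gives a bounded number of resolvents, at a cost in forward evaluations which is optimal up to a logarithmic factor for large $d$.

\begin{teo}\label{t:finite}
Suppose that $\dim\H=d$, where $2\le d<\infty$. Then the following hold:
\begin{enumerate}
\item\label{t:f1} There is a procedure satisfying \eqref{D2} with $c=(\rho/(144d))^2$ and $N\le2$. It activates $B_1$ once and $B_2$ at most twice, and on a $\Lambda$-instance it evaluates $B_3$ at $O(d\log(d\Lambda))$ points.
\item\label{t:f2} No procedure with $N\le1$ satisfies \eqref{D0}.
\item\label{t:f3} If a procedure satisfies \eqref{D0} and $N\le k$, then on some instance it evaluates $B_3$ at least $d-2k-2$ times.
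\end{enumerate}
\end{teo}

\begin{proof}
In the first two parts, $(e_i)_{1\le i\le d}$ is an orthonormal basis of $\H$.

(\ref{t:f1}): Let $z\in\H$ and, for $\xi>0$, set
\[
\omega(\xi)=3\sqrt d\,\max_{1\le i\le d,\ \pm}\big\|B_3(z\pm2\sqrt d\,\xi e_i)-B_3z\big\|.
\]
We claim that $\|B_3x-B_3z\|\le\omega(\xi)$ whenever $\|x-z\|\le\xi$. Set $v=B_3x-B_3z$, and choose $x'=z\pm2\sqrt d\,\xi e_i$ such that $\scal{x'-z}{v}\ge2\xi\|v\|$. By monotonicity,
\[
\xi\|v\|\le\scal{x'-x}{v}\le\scal{x'-x}{B_3x'-B_3z}\le3\sqrt d\,\xi\,\|B_3x'-B_3z\|,
\]
which proves the claim.

The procedure computes $r=\delta_z(\rho)/\rho$ with one resolvent, and returns $z$ if $r=0$. Otherwise it sets $\xi_j=2^{-j}\rho r$, finds the first $n\in\N$ such that $\omega(\xi_n)\le r/4$, and computes $x_z(\gamma)$ for
\[
\gamma=\min\Big(\{\rho\}\cup\Big\{\frac{\xi_j}{8\,\omega(\xi_j)}\ \Big|\ 0\le j<n\Big\}\Big).
\]
This step-size is accepted. Indeed, Lemma~\ref{l:delta} gives $\gamma r\le\delta_z(\gamma)\le\xi_0$. If $\delta_z(\gamma)\le\xi_n$, the left-hand side of \eqref{e:test} is at most $\gamma r/4\le\delta_z(\gamma)/4$. Otherwise $\xi_{j+1}<\delta_z(\gamma)\le\xi_j$ for some $j<n$, and it is at most $\gamma\,\omega(\xi_j)\le\xi_j/8<\delta_z(\gamma)/4$. The procedure returns \eqref{e:T} with $t=0$.

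On a $\Lambda$-instance, $\omega(\xi)\le6d\Lambda\xi$. Hence $n\le\lceil\log(24d\Lambda)\rceil$ and $\gamma\ge\rho/(48d\Lambda)$. The operator $B_3$ is evaluated at most $2d(n+1)+2$ times, and \eqref{D2} follows from Lemmas~\ref{l:cut} and~\ref{l:delta}.

(\ref{t:f2}): By adding a query if necessary, we may assume that the procedure always makes exactly one resolvent query. Run it at $z=0$, answering forward queries by $0$ until it makes the resolvent query $(\gamma,w)$. These answers are those of the instance $(0,0,0,0)$, so there are finitely many of them, at points of norm at most some $R>0$. Set $y=(2R+4)e_1$, $a=(w-y)/\gamma$, and $z^\pm=\pm(2R+3)e_2$. Choose $C>0$ larger than both numbers $\scal{z^\pm-y}{a}+\|y-z^\pm\|$, and define
\[
f=C\phi\big(\scal{\cdot}{e_1+e_2}-2R\big)+C\phi\big(\scal{\cdot}{e_1-e_2}-2R\big),
\]
with $\phi$ as in \eqref{e:phi}. Then $f$ is convex, has a Lipschitzian gradient, and vanishes near the earlier queries. Moreover, $\nabla f(z^\pm)=C(e_1\pm e_2)$ and $\scal{y-z^\pm}{\nabla f(z^\pm)}=C$. Set
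\[
g^\pm=\max\big\{\scal{\cdot-z^\pm}{a},\ \|\cdot-z^\pm\|-\scal{\cdot-z^\pm}{\nabla f(z^\pm)}\big\}.
\]
By the choice of $C$, the first term is the larger one at $y$. Hence $a\in\partial g^\pm(y)$ and $\prox_{\gamma g^\pm}w=y$. Both terms vanish at $z^\pm$, and the second shows that $z^\pm$ is the unique minimizer of $f+g^\pm$. The procedure receives the same answers on the two instances $(\partial g^\pm,0,0,\nabla f)$, so it returns the same point $T0$. Since $z^-=-z^+\neq0$, \eqref{D0} fails on one of them.

(\ref{t:f3}): Suppose that $B_3$ is evaluated at most $Q\le d-2k-3$ times on every instance. The same bound then holds in the simulation, whose answers at every stage are those of an instance. The simulation and Lemma~\ref{l:complete} use the assumption $\dim\H=\infty$ only to find a unit vector orthogonal to a list of vectors. This list contains at most $Q$ points queried to $B_3$, $k$ points queried to the resolvent, $k+1$ earlier unit vectors, and the output. Since $Q+2k+2<d$, such a vector always exists. The proof of Theorem~\ref{t:lower}(\ref{t:l0}) then contradicts \eqref{D0}.
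\end{proof}

\section{Conclusions}

The removal of operators from the line search carried out in \cite{BD,BR} cannot be extended to the resolvent in infinite dimension, for deterministic methods $z_{n+1}=P_XTz_n$ in which $T$ does not depend on $X$ and accesses $A$ only through resolvents. The worst-case number of resolvents in one iteration can nevertheless be lowered from the order $\log\Lambda$ to $(1+o(1))\log\log\log\Lambda$. This keeps, up to a constant, the decrease behind the usual residual bound, and it keeps weak convergence under uniform continuity on bounded sets. That count is optimal, as is the count $(1+o(1))\log\log\Lambda$ for the stronger decrease \eqref{D2}. In finite dimension $d\ge2$ the exact count is two, at the price of constants and a number of forward evaluations that depend on $d$.

\end{document}
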